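# Limits of Uniform Prediction in Partially Linear Additive Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known prediction rates for the partially linear additive functional model average the error over a new curve. We ask how far they can be strengthened to hold at all curves at once, when the curves are distribution functions, the surface lies in a Sobolev ball of integer order $m\ge2$, and the errors are Gaussian. If the design operator has eigenvalues $O(j^{-\alpha})$, the minimax uniform error over distribution functions of Hölder smoothness $\beta\ge1$ is at least of order $n^{-(2m-1)/(4\alpha+2/\beta)}$. For each $\alpha>m+1/2$, we construct a design under which the penalized estimator attains this bound, whereas the pointwise rate is $n^{-(2m-1)/(4\alpha)}$. Uniformity therefore costs a power of $n$. Over all distribution functions, the best rate under any i.i.d. design is $n^{-(2m-1)/(4m+4)}$. It requires a design that changes with $n$, and a series test determines how closely a fixed design can approach it.

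*Key words and phrases:* Distributional covariate; Functional data; Last passage percolation; Minimax lower bound; RKHS.

## 1. Introduction

Predictions from a functional regression can be assessed on average over future curves, at one given curve, or simultaneously over a class of curves. Most of the theory concerns the first criterion. For the linear model, works of this type include Cai and Yuan (2012), Liu and Shi (2024) and Gupta et al. (2024), while Cai and Hall (2006) studied a given curve. For the continuously additive model of Müller et al. (2013) and McLean et al. (2014), the optimal average rate is due to Wang and Ruppert (2015), and Reimherr et al. (2018) extended it to functional responses.

Liu et al. (2022) added scalar predictors, which gives

$$Y=F_0[X]+\mathbf Z^\top\boldsymbol\theta_0+\epsilon,\qquad F[x]:=\int_0^1F(t,x(t))\,dt. \tag{1.1}$$

For $F_0$ in a reproducing kernel Hilbert space (RKHS), their root mean squared prediction error is $O_p(n^{-\alpha/(2\alpha+2)})$, where $j^{-\alpha}$ is the eigenvalue decay of an operator determined by the kernel and the law of $X$. In their application, $X$ is the distribution function of age in a country and $Y$ is its Covid-19 mortality. A natural use of such a fit is to compare age distributions, or to find the one with the highest risk. The curve is then chosen after seeing the data, and an average error bound does not apply.

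Here, we determine the best possible bound on $\sup_x|\widehat F[x]-F_0[x]|$ when $x$ ranges over distribution functions and the RKHS is a Sobolev space. With a covariate of fixed dimension, moving from pointwise to uniform error costs a logarithmic factor (Stone, 1982); see Tuo and Zou (2024) for kernel ridge regression and Scarlett et al. (2017) for the related optimization problem. General RKHS theory gives uniform upper bounds through embedding inequalities (Fischer and Steinwart, 2020), but that route is not sharp in (1.1), as explained in Remark 1. We know of no earlier minimax result for the uniform error in this model.

We show that the cost of uniformity is polynomial. A distribution function can be modified independently on many short intervals, and can thus collect many local errors of the same sign. The maximum of $F[x]$ is in this respect a last passage value. Our lower bounds hold for every law of $X$, and they apply even to the easier task of selecting a nearly maximizing curve. Under suitable designs, they are attained by the estimator of Liu et al. (2022) with a smaller penalty.

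Section 2 states the results, Section 3 describes the designs, and Section 4 concludes. All proofs are in the Supplementary Material below.

We write $c$ and $C$ for positive constants that may change between occurrences, and $a\asymp b$ if $c\le a/b\le C$. The Euclidean norm is $|\cdot|$, the norm of $L^2(\mathbb R^2)$ is $\|\cdot\|_2$, and $(g\otimes g)h=\langle g,h\rangle g$. A dyadic number is one of $1,2,4,\ldots$. All $O_p$ statements are uniform over the parameters allowed in (B1)–(B3).

## 2. Lower bounds and matching rates

Let $\mathcal H$ be the $L^2$ Sobolev space of integer order $m\ge2$ on $[0,1]^2$, with any Hilbert norm $\|\cdot\|_{\mathcal H}$ equivalent to the usual one. This covers the corresponding Matérn kernels. Let $\mathcal D$ be the set of distribution functions of laws on $[0,1]$. For $\beta\ge1$, put

$$\mathcal D_\beta=\{x\in\mathcal D:\ x(0)=0,\ \|x-\mathrm{id}\|_{C^\beta}\le1/2\}.$$

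Here $\mathrm{id}(t)=t$. With $l=\lceil\beta\rceil-1$, the norm is the largest of the supremum norms of the derivatives of orders $0,\ldots,l$ and the Hölder constant of order $\beta-l$ of the $l$th derivative. Members of $\mathcal D_\beta$ have densities between $1/2$ and $3/2$. The target class $\mathcal A$ is either $\mathcal D_\beta$ or $\mathcal D$, and **we set $\beta=1$ when $\mathcal A=\mathcal D$**.

We observe $n$ independent copies of $(X,\mathbf Z,Y)$ from (1.1), under the following conditions.

(B1) $X$ has a law $P$ on $\mathcal D$, called the design. Moreover, $\|F_0\|_{\mathcal H}\le1$ and $\boldsymbol\theta_0\in\mathbb R^p$, with $p$ fixed.

(B2) $Z_j=\gamma_{0j}[X]+\eta_j$ with $\|\gamma_{0j}\|_{\mathcal H}\le1$, for $j=1,\ldots,p$.

(B3) $X$, $\epsilon\sim N(0,\sigma^2)$ and $\boldsymbol\eta\sim N(0,\Sigma)$ are independent, where $\sigma>0$ and the positive definite matrix $\Sigma$ are fixed.

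These conditions correspond to the source exponent $r=0$ in Liu et al. (2022). Define $G(x)\in\mathcal H$ by $F[x]=\langle F,G(x)\rangle_{\mathcal H}$, and let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $T=E[G(X)\otimes G(X)]$. They are the same eigenvalues as in that paper. We do not remove the component of $F_0$ in the null space of $T$, because it can affect $F_0[x]$ outside the support of $P$.

For $\mathbf y\in\mathbb R^n$, let $\mathcal L\mathbf y$ minimize

$$n^{-1}\sum_{i=1}^n(y_i-F[X_i])^2+\lambda\|F\|_{\mathcal H}^2, \tag{2.1}$$

and let $S$ be the matrix that maps $\mathbf y$ to the fitted values. With $\mathbb Z$ denoting the $n\times p$ matrix of scalar predictors, the penalized estimator is

$$\widehat{\boldsymbol\theta}=(\mathbb Z^\top M\mathbb Z)^{-1}\mathbb Z^\top M\mathbf Y,\qquad \widehat F=\mathcal L(\mathbf Y-\mathbb Z\widehat{\boldsymbol\theta}). \tag{2.2}$$

The choices $M=I-S$ and $M=(I-S)^2$ give the joint and the profiled versions in Liu et al. (2022). Our upper bounds hold for both.

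The lower bounds concern an arbitrary predictor $\widehat f:\mathcal A\to\mathbb R$, which need not be additive, and an arbitrary data-dependent selection $\widehat x\in\mathcal A$. Their losses are

$$L(\widehat f)=\sup_{x\in\mathcal A}|\widehat f(x)-F_0[x]|,\qquad \Delta(\widehat x)=\sup_{x\in\mathcal A}F_0[x]-F_0[\widehat x].$$

A curve that maximizes $\widehat f$ to within $1/n$ has $\Delta\le2L+1/n$. Hence each upper bound for $L$ below also holds for $\Delta$. Put

$$\delta_n(\beta)=n^{-(2m-1)/(4\alpha+2/\beta)},\qquad \delta_n(\infty)=n^{-(2m-1)/(4\alpha)}.$$

**Theorem 1.** *Under (B1)–(B3), suppose that $s_j\le C_0j^{-\alpha}$ for all $j$, where $\alpha>0$. There is a constant $c>0$ such that, for all large $n$ and all $\widehat f$ and $\widehat x$,*

$$\sup_{F_0}\Pr\{L(\widehat f)\ge c\delta_n(\beta)\}\ge c,\qquad \sup_{F_0}\Pr\{\Delta(\widehat x)\ge c\delta_n(\beta)\}\ge c,$$

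*and*

$$\sup_{x\in\mathcal A}\sup_{F_0}\Pr\{|\widehat f(x)-F_0[x]|\ge c\delta_n(\infty)\}\ge c.$$

*This holds even if $P$, $\boldsymbol\theta_0$ and the $\gamma_{0j}$ are known. The constant and the threshold for $n$ depend on $P$ only through $\alpha$ and $C_0$. Every design satisfies the hypothesis with $\alpha=m+1/2$ and a common $C_0$.*

The next theorem shows that none of these bounds can be raised.

**Theorem 2.** *For each $\alpha>m+1/2$, there is a design $P^{(\alpha)}$, not depending on $n$ or $\mathcal A$, with $s_j\asymp j^{-\alpha}$ and the following properties under (B1)–(B3).*

*(i) If $\lambda\asymp n^{-2\alpha/(2\alpha+1/\beta)}$, then $L(\widehat F[\cdot])=O_p(\delta_n(\beta))$.*

*(ii) If $\lambda\asymp n^{-1}$, then $\widehat F[x]-F_0[x]=O_p(\delta_n(\infty))$ for each $x\in\mathcal D$, with constants that do not depend on $x$.*

*In both cases, $\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)$ converges in distribution to $N(0,\sigma^2\Sigma^{-1})$.*

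The most favorable value for uniform prediction is the boundary value $\alpha=m+1/2$. When $\beta=1$, a further obstruction appears there.

**Theorem 3.** *Assume (B1)–(B3), and let $\mathcal A$ be $\mathcal D$ or $\mathcal D_1$.*

*(i) There are designs depending on $n$ under which (2.2), with a suitable $\lambda$, has $L=O_p(n^{-(2m-1)/(4m+4)})$. No sequence of designs permits a faster rate.*

*(ii) Let $\ell_n$ be nondecreasing, with $1\le\ell_n\le\sqrt n$. A design that does not depend on $n$, together with predictors satisfying*

$$L(\widehat f)=O_p\big\{(\ell_n/n)^{(2m-1)/(4m+4)}\big\},$$

*exists if and only if*

$$\sum_{n\ge1}\frac1{n\ell_n}<\infty.$$

*When the series converges, the estimator (2.2) can be used. Both parts also hold for selections, with $\Delta$ in place of $L$.*

In particular, no fixed design allows $\ell_n\asymp\log n$, while $\ell_n\asymp\log n\,(\log\log n)^2$ is possible.

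**Remark 1.** At resolution $1/R$, a surface has about $R^2$ parameters. Bounding the supremum by an embedding inequality charges for all of them, and leads to $2$ in place of $1/\beta$ in the rate. The correct charge is $R^{1/\beta}$, the number of independent choices that a target curve can make at this resolution.

**Remark 2.** The series in Theorem 3 comes from monotonicity. Increasing straight lines cannot detect oscillations of the surface whose two frequencies have the same sign. This is the invisibility familiar from limited-angle tomography (Quinto, 1993). Such oscillations can be detected by a curve that bends at the same scale, but a monotone curve has a finite total amount of bending to divide among all scales, much as in Jones (1990). Lemma 5 gives the version we need.

**Remark 3.** We do not impose condition (A2) of Liu et al. (2022), namely $EF[X]^4\le C(EF[X]^2)^2$ for all $F\in\mathcal H$. Theorem 1 covers designs that satisfy it, but such designs do not even allow uniform consistency.

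To see this, take $F(t,u)=a(t)b(u)$, with $b$ smooth and $a$ a smooth density concentrating to the right of $t_0<1$. In the limit, $Eb(X(t_0))^4\le C\{Eb(X(t_0))^2\}^2$, and by density this holds for indicators $b$. Thus $X(t_0)$ has finitely many values, each of probability at least $1/C$. These values are quantiles of $X(t_0)$ at finitely many fixed levels, and each quantile is nondecreasing in $t_0$. The observed curves therefore lie almost everywhere on finitely many monotone graphs. A small bump near the center of the square that avoids these graphs changes $F_0[\cdot]$ on $\mathcal A$, but does not change the law of the data.

## 3. The designs and an illustration

For an integer $R\ge1$, put $A_0=R^{1-2m}I$. For $i=1,\ldots,R^2$, choose $x_i\in\mathcal D$ such that

$$q_i:=\langle G(x_i),A_{i-1}^{-1}G(x_i)\rangle_{\mathcal H}\ge\tfrac12\sup_{x\in\mathcal D}\langle G(x),A_{i-1}^{-1}G(x)\rangle_{\mathcal H}, \tag{3.1}$$

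and set $A_i=A_{i-1}+G(x_i)\otimes G(x_i)$. Let $P_R$ give mass $R^{-2}$ to each $x_i$. This is a regularized form of the construction of Wynn (1970), and it does not use the responses.

Theorem 3(i) uses a single $P_R$. The fixed designs are mixtures $\sum_Rw_RP_R$ over dyadic $R$, with

$$w_R\propto R^{-(2\alpha-2m-1)}\ \text{ in Theorem 2},\qquad w_R\propto1/\ell_R\ \text{ in Theorem 3(ii)}. \tag{3.2}$$

Table 1 shows the size of the effects for $m=2$. Faster eigenvalue decay improves the average rate and worsens the others.

Table 1: Exponents $e$ in the rates $n^{-e}$ for $m=2$. The first column is the exponent $\alpha/(2\alpha+2)$ of the average theory.

| | Root mean square | Pointwise | Uniform on $\mathcal D_2$ | Uniform on $\mathcal D$ |
|---|---|---|---|---|
| $\alpha\downarrow5/2$ | 5/14 | 3/10 | 3/11 | 1/4 |
| $\alpha=3$ | 3/8 | 1/4 | 3/13 | 3/14 |
| $\alpha=4$ | 2/5 | 3/16 | 3/17 | 1/6 |

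## 4. Conclusion

For Sobolev surfaces and distributional covariates, the average prediction rate of Liu et al. (2022) cannot be made uniform, whatever the design or the estimator. We have found the best rate that can replace it, and shown that their estimator attains this rate under suitable designs.

The attaining designs are constructed for this purpose, and a given population may allow only slower rates. For $\beta>1$, our proofs determine the best rate over all fixed designs only up to a logarithmic factor. We have not treated source exponents $r>0$, the Gaussian kernel, or curves chosen sequentially using earlier responses.

## Supplementary Material

The constants in the lemmas do not depend on $P$, $R$, $k$, $w$ or $n$.

### S1. Approximation and design

For an integer $R$, partition the unit square into $R^2$ cells of side $1/R$. A *path* is a sequence of $2R-1$ cells that leads from the lower left cell to the upper right cell by steps up or to the right. There are at most $4^R$ paths. The cells met by the graph of any $x\in\mathcal D$ are totally ordered coordinatewise, so they lie on a path.

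Let $\Pi_R$ be the cellwise $L^2$ projection onto polynomials of degree less than $m$. Its rank is $d_R=m(m+1)R^2/2$. Write $|F|_{m,Q}$ for the Sobolev seminorm of order $m$ on a cell $Q$, and $|F|_m$ for that on the unit square. The Bramble–Hilbert lemma states that $\|F-\Pi_1F\|_{\mathcal H}\le C|F|_m$ (Brenner and Scott, 2008, Chapter 4).

**Lemma 1.** *For $F\in\mathcal H$ and $x\in\mathcal D$,*

$$|(F-\Pi_RF)[x]|\le CR^{1/2-m}\|F\|_{\mathcal H}. \tag{S.1}$$

*Moreover, every design has $s_j\le Cj^{-(m+1/2)}$.*

*Proof.* The Bramble–Hilbert lemma, the Sobolev embedding and scaling give $\sup_Q|F-\Pi_RF|\le CR^{1-m}|F|_{m,Q}$. The graph of $x$ spends time at most $1/R$ in each of at most $2R$ cells. Summing and applying the Cauchy–Schwarz inequality gives (S.1).

The null space of $\Pi_R$ in $\mathcal H$ has codimension at most $d_R$. By (S.1), the projection of $G(x)$ onto it has squared norm at most $CR^{1-2m}$. Hence $\sum_{j>d_R}s_j\le CR^{1-2m}$, and so $s_{2d_R}\le CR^{-1-2m}$. Monotonicity of $s_j$ and the bound $s_1\le\sup_x\|G(x)\|^2_{\mathcal H}\le C$ complete the proof. ∎

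**Lemma 2.** *For all $F\in\mathcal H$,*

$$\sup_{x\in\mathcal D}F[x]^2\le CR^2\big\{E_{P_R}F[X]^2+R^{-2m-1}\|F\|_{\mathcal H}^2\big\}.$$

*Proof.* We use the determinant argument familiar from Srinivas et al. (2010). Let $s_j$ be the eigenvalues for the design $P_R$. The formula for a rank-one update of a determinant and Lemma 1 give

$$\sum_{i=1}^{R^2}\log(1+q_i)=\sum_j\log(1+R^{2m+1}s_j)\le R^2\int_0^\infty\log(1+Cy^{-m-1/2})\,dy\le CR^2.$$

Thus $q_i\le C$ for some $i$. Since $A_{R^2}\ge A_{i-1}$, (3.1) yields $\sup_x\langle G(x),A_{R^2}^{-1}G(x)\rangle_{\mathcal H}\le2C$. Therefore $F[x]^2\le2C\langle F,A_{R^2}F\rangle_{\mathcal H}$, which is the claim. ∎

### S2. Upper bounds

Define a norm on $\mathcal H$ by

$$\|F\|_{(R)}=\sup_{x\in\mathcal D}|F[x]|+R^{1/2-m}\|F\|_{\mathcal H},$$

and let $\|\Lambda\|_{(R)}^*$ be the dual norm of a continuous linear functional $\Lambda$.

**Lemma 3.** *Let $N$ be a centered Gaussian element of a finite-dimensional subspace of $\mathcal H$, such that $\{\operatorname{Var}\Lambda(N)\}^{1/2}\le\|\Lambda\|_{(R)}^*$ for all $\Lambda$. Then $E\sup_{x\in\mathcal A}|N[x]|\le CR^{1/(2\beta)}$.*

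*Proof.* **The class $\mathcal D$.** We count paths at each scale, as in the linear growth bounds for lattice animals and last passage values (Cox et al., 1993). Put $R_l=2^lR$ and

$$\Lambda_{0,x}(F)=(\Pi_RF)[x],\qquad \Lambda_{l,x}(F)=(\Pi_{R_l}F-\Pi_{R_{l-1}}F)[x],\quad l\ge1.$$

By (S.1), $F[x]=\sum_{l\ge0}\Lambda_{l,x}(F)$ and $\|\Lambda_{l,x}\|_{(R)}^*\le C2^{-l(m-1/2)}$.

Fix a path at resolution $R_l$. If the graph of $x$ lies on it, then $\Lambda_{l,x}$ is a combination of the polynomial coefficients on the cells of this path and on their parent cells. These functionals span a space of dimension at most $CR_l$. Over the members of that space with $\operatorname{Var}\Lambda(N)\le1$, the supremum of $\Lambda(N)^2$ is a chi-squared variable with at most $CR_l$ degrees of freedom. Since $E\exp(\chi_d^2/4)=2^{d/2}$, Jensen's inequality shows that the maximum of $4^{R_l}$ such variables has mean at most $CR_l$. Consequently,

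$$E\sup_{x\in\mathcal D}|N[x]|\le C\sum_{l\ge0}2^{-l(m-1/2)}(2^lR)^{1/2}\le C\sqrt R.$$

**The class $\mathcal D_\beta$.** We first prove that

$$|F[x]-F[x']|\le C\min(1,R\|x-x'\|_\infty)\,\|F\|_{(R)},\qquad x,x'\in\mathcal D_\beta. \tag{S.2}$$

For a closed cell $Q=I\times J$, define the seminorms

$$D_Q(F)=\int_I\sup_{u\in J}|\partial_uF(t,u)|\,dt,\qquad O_Q(F)=\sup_{y,y'}\int_I\{F(t,y(t))-F(t,y'(t))\}\,dt,$$

where $y,y'$ range over nondecreasing maps from $I$ to $J$.

Suppose first that $Q$ is the unit square. Both seminorms are at most $C\|F\|_{\mathcal H}$; for $D_Q$, use $m\ge2$ and the Sobolev inequality in $u$. If a polynomial $F$ has $O_Q(F)=0$, the choices $y=u1_{[t_0,1]}$ and $y'=0$ show that $\int_{t_0}^1\{F(t,u)-F(t,0)\}dt=0$ for all $t_0$ and $u$. Then $D_Q(F)=0$. By finite dimensionality, $D_Q\le CO_Q$ on polynomials of degree less than $m$. The Bramble–Hilbert lemma now gives $D_Q(F)\le C\{O_Q(F)+|F|_m\}$ for all $F$. After scaling to side $1/R$,

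$$D_Q(F)\le CR\{O_Q(F)+R^{-m}|F|_{m,Q}\}. \tag{S.3}$$

Call a sequence of cells a *chain* if its row and column indices both increase strictly. Any choice of maps $y$ in the cells of a chain extends, up to a null set, to a member of $\mathcal D$: use zero before the first cell, and the top level of the preceding cell in each later gap. The values in the gaps do not depend on the choices. Hence

$$\sum_{Q\in\text{chain}}O_Q(F)\le2\sup_{x\in\mathcal D}|F[x]|. \tag{S.4}$$

It suffices to prove (S.2) when $\|x-x'\|_\infty\le1/R$. Let $\mathcal Q$ be the set of cells that meet $\{(t,u):|u-x(t)|\le1/R\}$. The slope of $x$ lies in $[1/2,3/2]$. So each column contains at most five of these cells, and any two of them that are at least eight columns apart have strictly ordered rows. Thus $\mathcal Q$ is a union of at most 40 chains. By (S.3), (S.4) and the Cauchy–Schwarz inequality,

$$|F[x]-F[x']|\le\|x-x'\|_\infty\sum_{Q\in\mathcal Q}D_Q(F)\le CR\|x-x'\|_\infty\|F\|_{(R)}.$$

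This proves (S.2). It follows that the canonical metric of the Gaussian process $N[x]$ is at most $C\min(1,R\|x-x'\|_\infty)$. Also, $\operatorname{Var}N[x]\le1$. The logarithm of the covering number of $\mathcal D_\beta$ at radius $h$ in the supremum norm is at most $Ch^{-1/\beta}$. Dudley's entropy bound then gives

$$E\sup_{x\in\mathcal D_\beta}|N[x]|\le1+C\int_0^C(R/h)^{1/(2\beta)}\,dh\le CR^{1/(2\beta)}.$$

For these last two facts, see van der Vaart and Wellner (1996, Theorem 2.7.1 and Corollary 2.2.8). ∎

**Lemma 4.** *Let $P\ge wP_R$ and $\lambda\asymp wR^{-2m-1}$, where $P$, $w$ and $R$ may depend on $n$. Put $v=R/\sqrt{nw}$, and suppose that $v^2\log n\to0$ and $\sqrt n\lambda\to0$. Then $\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)$ converges in distribution to $N(0,\sigma^2\Sigma^{-1})$, and*

$$L(\widehat F[\cdot])=O_p(R^{1/2-m}+vR^{1/(2\beta)}),\qquad \widehat F[x]-F_0[x]=O_p(R^{1/2-m}+v),$$

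*with constants in the second bound that do not depend on $x\in\mathcal D$.*

*Proof.* By the Chernoff bound, with probability at least $1-R^2\exp\{-1/(8v^2)\}\to1$, the empirical law of the $X_i$ is at least $wP_R/2$. We condition on curves for which this holds. Put $T_n=n^{-1}\sum_iG(X_i)\otimes G(X_i)$. Lemma 2 gives

$$\|F\|_{(R)}^2\le CR^2w^{-1}\langle F,(T_n+\lambda I)F\rangle_{\mathcal H}. \tag{S.5}$$

*Bias.* Let $\|F\|_{\mathcal H}\le1$ and $\mathbf f=(F[X_i])_{i\le n}$. Then $\mathcal L\mathbf f-F=-\lambda(T_n+\lambda I)^{-1}F$, so (S.5) yields

$$\|\mathcal L\mathbf f-F\|_{(R)}\le CR\sqrt{\lambda/w}\le CR^{1/2-m}. \tag{S.6}$$

*Noise.* Let $\boldsymbol\epsilon$ be the vector of errors. The covariance of $\mathcal L\boldsymbol\epsilon$ is at most $\sigma^2n^{-1}(T_n+\lambda I)^{-1}$. By (S.5) and duality, $\Lambda(\mathcal L\boldsymbol\epsilon)$ has standard deviation at most $Cv\|\Lambda\|_{(R)}^*$. Together with Lemma 3, this gives

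$$E|(\mathcal L\boldsymbol\epsilon)[x]|\le Cv,\qquad E\sup_{x\in\mathcal A}|(\mathcal L\boldsymbol\epsilon)[x]|\le CvR^{1/(2\beta)}. \tag{S.7}$$

The same bounds hold for each column of the $n\times p$ matrix $\mathbb V=(\eta_{ij})$.

*The linear part.* Write $\mathbb Z=\mathbb G+\mathbb V$ and $\mathbf f_0=(F_0[X_i])_{i\le n}$. Both choices of $M$ satisfy $0\le M\le I-S$ and $I-M\le2S$. The minimum of (2.1) is $\mathbf y^\top(I-S)\mathbf y/n$. Hence $\mathbf f_0^\top M\mathbf f_0\le n\lambda$, and likewise for each column of $\mathbb G$. By (S.5),

$$\operatorname{tr}S=n^{-1}\sum_i\langle G(X_i),(T_n+\lambda I)^{-1}G(X_i)\rangle_{\mathcal H}\le CR^2/w=o(n).$$

Thus $\mathbb V^\top(I-M)\mathbb V=o_p(n)$, and $\mathbb Z^\top M\mathbb Z/n\to\Sigma$ in probability. Next,

$$\mathbb Z^\top M(\mathbf f_0+\boldsymbol\epsilon)-\mathbb V^\top\boldsymbol\epsilon=\mathbb G^\top M\mathbf f_0+\mathbb V^\top M\mathbf f_0+\mathbb G^\top M\boldsymbol\epsilon-\mathbb V^\top(I-M)\boldsymbol\epsilon.$$

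The first term on the right is $O(n\lambda)=o(\sqrt n)$. The other three are centered, with variances $O(n\lambda+\operatorname{tr}S)=o(n)$. The central limit theorem for $\mathbb V^\top\boldsymbol\epsilon$ proves the asymptotic normality.

Finally, with $\mathbb Z_j$ denoting the $j$th column of $\mathbb Z$,

$$\widehat F-F_0=(\mathcal L\mathbf f_0-F_0)+\mathcal L\boldsymbol\epsilon-\sum_j(\widehat\theta_j-\theta_{0j})\{\gamma_{0j}+(\mathcal L\mathbb Z_j-\gamma_{0j})\}.$$

Apply (S.6) and (S.7), noting that $\sup_x|\gamma_{0j}[x]|\le C$ and $n^{-1/2}\le v$. ∎

### S3. Lower bounds

Put $\mu_x(\tau,\xi)=\int_0^1e^{-\mathrm i\{\tau t+\xi x(t)\}}dt$ and

$$W(R)=\frac1R\int_{R/2}^{4R}\int_R^{2R}E|\mu_X(\tau,\xi)|^2\,d\xi\,d\tau.$$

**Lemma 5.** *For every design, $\sum_{R\ \mathrm{dyadic}}W(R)\le C$.*

*Proof.* For $x\in\mathcal D$ and $y>0$, the map $t\mapsto t+yx(t)$ does not decrease distances. The image of the uniform law under this map therefore has a density bounded by one. Its Fourier transform is $\tau\mapsto\mu_x(\tau,y\tau)$, so Plancherel's identity gives $\int|\mu_x(\tau,y\tau)|^2d\tau\le2\pi$. Substituting $\xi=y\tau$,

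$$W(R)\le4\int_{1/4}^4\int_{R/2}^{4R}E|\mu_X(\tau,y\tau)|^2\,d\tau\,dy.$$

Each $\tau$ belongs to at most four of the intervals $[R/2,4R]$ with $R$ dyadic. Summing proves the lemma. ∎

The next lemma is the main step. It combines a hypercube prior in the manner of Assouad (see Tsybakov, 2009), curve perturbations like those used for boundary estimation (Korostelev and Tsybakov, 1993), and thin oriented wave packets similar to those of Candès and Donoho (2002).

**Lemma 6.** *There are constants $c,c_0,c_1\in(0,1)$ with the following property. Let $R$ and $k$ be real numbers with $6\le k\le R^{1/\beta}$, and suppose that either*

*(a) $n\,s_{\lfloor c_0R^2\rfloor+1}\le c_1k$, or*

*(b) $\beta=1$, $k=R$ and $nW(R)\le c_1R^{2m+2}$.*

*Then there is a random pair $(\mathcal S,F_0)$, with $\mathcal S\subset\mathcal D_\beta$, $\#\mathcal S\le2^{k/3}$ and $\|F_0\|_{\mathcal H}\le1$, such that every $\widehat x\in\mathcal D$ based on the data and on $\mathcal S$ satisfies*

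$$\Pr\Big\{\max_{x\in\mathcal S}F_0[x]-F_0[\widehat x]\ge cR^{1/2-m}\Big\}\ge c.$$

*Proof.* **Step 1: the curves.** Fix a nonzero smooth function $B\ge0$ supported in $[3,4]\times[1,2]$, and define the Schwartz function

$$\phi(t,u)=\iint B(\tau,\xi)\sin(\tau t+\xi u)\,d\tau\,d\xi.$$

We have $\partial_u\phi(0,0)>0$. Hence there is a smooth $g\ge0$, compactly supported in $(0,1)$, with $\int\partial_u\phi(t,0)g(t)dt>0$. For all small $\rho>0$, it follows that

$$\kappa:=\int\{\phi(t,\rho g(t))-\phi(t,0)\}\,dt>0.$$

Let $\chi$ be smooth, compactly supported in $(0,1)$, and equal to one on $[1/3,2/3]$. Draw $\zeta=(a,b,q)$ uniformly from $[1-\rho,1+\rho]\times[-\rho,\rho]\times[0,1]$. Put $k'=\lfloor k/3\rfloor-1\ge k/9$, and $t_i=1/3+(i+q)/k$ for $0\le i<k'$. For $J\subset\{0,\ldots,k'-1\}$, define

$$x_J(t)=t+\chi(t)\{b+(a-1)(t-1/2)\}+\frac\rho R\sum_{i\in J}g(k(t-t_i)).$$

The bumps have disjoint supports in $[1/3,2/3]$, where $x_\emptyset$ is a line of slope $a$. Since $k^\beta\le R$, we have $\|x_J-\mathrm{id}\|_{C^\beta}\le C\rho$. Fix $\rho\le1/4$ so small that $\kappa>0$ and all $x_J$ lie in $\mathcal D_\beta$. Let $\mathcal S$ be the set of these curves. With $\nu_i(F)=F[x_{\{i\}}]-F[x_\emptyset]$,

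$$F[x_J]=F[x_\emptyset]+\sum_{i\in J}\nu_i(F). \tag{S.8}$$

**Step 2: the wave packets.** For $z\in\mathbb R^2$, put

$$\psi_{z,a}(t,u)=\sqrt{kR}\;\phi\big(k(t-z_1),\,R\{u-z_2-a(t-z_1)\}\big).$$

Let $\psi_i$ be the packet with $z=(t_i,x_\emptyset(t_i))$. A single affine change of variables turns the $\psi_i$ into integer translates of $\phi$. Because $\phi$ is a Schwartz function, and by the definition of $\kappa$,

$$\Big\|\sum_iy_i\psi_i\Big\|_2\le C|\mathbf y|\quad(\mathbf y\in\mathbb R^{k'}),\qquad \nu_i(\psi_i)=\kappa\sqrt{R/k}. \tag{S.9}$$

Writing $\mathcal F$ for the Fourier transform,

$$|\mathcal F\psi_{z,a}(\tau,\xi)|^2=(kR)^{-1}\big|\mathcal F\phi\big((\tau+a\xi)/k,\ \xi/R\big)\big|^2. \tag{S.10}$$

All packets thus belong to the space $\mathcal E$ of real functions in $L^2(\mathbb R^2)$ with spectrum in $[-7R,7R]^2$. For $F\in\mathcal E$, the Cauchy–Schwarz inequality in the second frequency variable gives $\sup_u|F(t,u)|^2\le CR\int F(t,u)^2du$. Hence, identifying $F$ with its restriction to the square where needed,

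$$\|F\|_{\mathcal H}\le CR^m\|F\|_2,\qquad \sup_{x\in\mathcal D}|F[x]|\le C\sqrt R\,\|F\|_2,\qquad |\nu_i(F)|\le C\sqrt{R/k}\,\|F\|_2. \tag{S.11}$$

Let $\mathrm{Av}$ denote the average over $\zeta$ and over a uniform index $i$. Under this average, $(z_1,z_2,a)$ has a bounded density, because $k'\ge k/9$. On the support of (S.10) we have $|\xi|\ge R$, so the integral of (S.10) with respect to $a$ is at most $C(kR)^{-1}(k/R)$. Plancherel's identity in $z$ then gives, for each fixed $F\in L^2(\mathbb R^2)$,

$$\mathrm{Av}\,\langle F,\psi_i\rangle^2\le CR^{-2}\|F\|_2^2. \tag{S.12}$$

**Step 3: removing the well-estimated directions.** Set $d=\lfloor c_0R^2\rfloor$ in case (a), and $d=0$ in case (b). Let $\mathcal E_0$ consist of the members of $\mathcal E$ whose restrictions are orthogonal in $\mathcal H$ to the first $d$ eigenfunctions of $T$. Let $h_i$ be the $L^2$ projection of $\psi_i$ onto $\mathcal E_0$.

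The orthogonal complement of $\mathcal E_0$ in $\mathcal E$ has dimension at most $d$, and does not depend on $\zeta$. Summing (S.12) over an orthonormal basis of it gives $\mathrm{Av}\|\psi_i-h_i\|_2^2\le Cc_0$. By (S.9) and (S.11), we can fix $c_0$ so small that

$$\mathrm{Av}\,\nu_i(h_i)\ge(\kappa/2)\sqrt{R/k}. \tag{S.13}$$

We claim that, in both cases,

$$n\,\mathrm{Av}\,E_Xh_i[X]^2\le Cc_1kR^{2m}. \tag{S.14}$$

In case (a), this follows from $E_Xh_i[X]^2\le s_{d+1}\|h_i\|_{\mathcal H}^2\le Cs_{d+1}R^{2m}$.

In case (b), $h_i=\psi_i$ and $k=R$. Since $a\in[3/4,5/4]$, the function (S.10) is supported in $\pm([R/2,4R]\times[R,2R])$, and it is bounded by $CR^{-2}$. The function $z\mapsto\psi_{z,a}[x]$ has a Fourier transform of modulus $|\mathcal F\psi_{0,a}|\,|\mu_x|$. Therefore

$$\mathrm{Av}\,E_X\psi_i[X]^2\le C\sup_aE_X\int_{\mathbb R^2}\psi_{z,a}[X]^2\,dz\le CW(R)/R,$$

and (S.14) follows from (b).

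**Step 4: the prior and its maximum.** Let $\omega_i$ be independent uniform signs, and put

$$F_0=A\sum_i\omega_ih_i,\qquad A=c_2R^{-m}k^{-1/2}.$$

The first bound in (S.9) also holds for the projections $h_i$. By (S.11), a small fixed $c_2$ ensures that $\|F_0\|_{\mathcal H}\le1$ and

$$\sup_{x\in\mathcal D}|F_0[x]|\le CR^{1/2-m}. \tag{S.15}$$

Take $J=\{i:\omega_i=1\}$ in (S.8). The mean of $\omega_j1\{\omega_i=1\}$ is $1/2$ if $j=i$, and zero otherwise. Thus (S.13) gives

$$E\max_{x\in\mathcal S}F_0[x]\ge\tfrac12Ak'\,\mathrm{Av}\,\nu_i(h_i)\ge c_3R^{1/2-m}, \tag{S.16}$$

where $c_3>0$ does not depend on $c_1$.

**Step 5: what a selection can gain.** Reveal $\zeta$, $\boldsymbol\theta_0$ and the $\gamma_{0j}$, and let $\bar\omega_i$ be the posterior mean of $\omega_i$. If the other signs are revealed as well, the posterior mean becomes $\tanh(\Gamma_i\omega_i+\Gamma_i^{1/2}N_i)$. Here $N_i$ is conditionally standard normal and

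$$\Gamma_i=\sigma^{-2}A^2\sum_{l=1}^nh_i[X_l]^2.$$

Jensen's inequality gives $E\bar\omega_i^2\le E\min(1,\Gamma_i^2+\Gamma_i)\le2E\Gamma_i$. By (S.14), $E\sum_i\bar\omega_i^2\le Cc_1k$. Conditioning on the data and $\zeta$, and using (S.9) and (S.11), we obtain

$$EF_0[\widehat x]=A\,E\Big(\sum_i\bar\omega_ih_i\Big)[\widehat x]\le CA\sqrt R\sqrt{c_1k}\le C\sqrt{c_1}\,R^{1/2-m}.$$

Choose $c_1$ so that this is at most $c_3R^{1/2-m}/2$. By (S.16), the variable $\max_{\mathcal S}F_0[x]-F_0[\widehat x]$ then has mean at least $c_3R^{1/2-m}/2$. By (S.15), it is at most $CR^{1/2-m}$. It therefore exceeds $c_3R^{1/2-m}/4$ with probability bounded away from zero. ∎

Given a predictor $\widehat f$, apply Lemma 6 to a maximizer of $\widehat f$ over the finite set $\mathcal S$. Under (a) or (b), this yields

$$\Pr\Big\{\max_{x\in\mathcal S}|\widehat f(x)-F_0[x]|\ge\tfrac c2R^{1/2-m}\Big\}\ge c. \tag{S.17}$$

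### S4. Proofs of the theorems

**Proof of Theorem 1.** Take $R=C_1n^{1/(2\alpha+1/\beta)}$ and $k=R^{1/\beta}$. Since $s_{\lfloor c_0R^2\rfloor+1}\le C_0(c_0R^2)^{-\alpha}$, condition (a) holds when $C_1$ is large. We have $R^{1/2-m}\asymp\delta_n(\beta)$ and $\mathcal S\subset\mathcal A$. So Lemma 6 and (S.17) give the bounds for $\Delta$ and $L$.

For the pointwise bound, take $k=6$ and $R=C_1n^{1/(2\alpha)}$. Condition (a) again holds for large $C_1$, and $\#\mathcal S\le4$. By (S.17), there are a realization of $(\mathcal S,F_0)$ and a curve $x\in\mathcal S$ at which the error is at least $cR^{1/2-m}/2$ with probability at least $c/4$. The last assertion of the theorem is contained in Lemma 1. ∎

**Proof of Theorem 2.** Let $P^{(\alpha)}$ be the first mixture in (3.2), and apply Lemma 4 with $w=w_R$. Then $\lambda\asymp R^{-2\alpha}$ and $v^2\asymp R^{2\alpha-2m+1}/n$. For (i), take a dyadic $R\asymp n^{1/(2\alpha+1/\beta)}$, so that $vR^{1/(2\beta)}\asymp R^{1/2-m}\asymp\delta_n(\beta)$. For (ii), take a dyadic $R\asymp n^{1/(2\alpha)}$, so that $v\asymp R^{1/2-m}\asymp\delta_n(\infty)$. In both cases, $v$ and $\sqrt n\lambda$ decay polynomially, as Lemma 4 requires.

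It remains to find the eigenvalues. The components of the mixture with index at most $R$ contribute an operator of rank at most $2R^2$. The others have total mass at most $Cw_R$. Lemma 1, applied to their normalized sum, gives

$$s_{3R^2}\le Cw_RR^{-2m-1}\le CR^{-2\alpha}.$$

For the reverse inequality, take $\beta=1$, $k=R$ and $n=\lceil C_1R^{2\alpha+1}\rceil$. If $C_1$ is a large constant, part (i) contradicts (S.17) for all large $R$. So condition (a) must fail, which means that

$$s_{\lfloor c_0R^2\rfloor+1}>c_1R/n\ge cR^{-2\alpha}.$$

By monotonicity, $s_j\asymp j^{-\alpha}$. ∎

**Proof of Theorem 3.** For (i), apply Lemma 4 with $P=P_R$, $w=1$ and $R\asymp n^{1/(2m+2)}$. The lower bound is Theorem 1 with $\alpha=m+1/2$.

For (ii), write $\ell(n)=\ell_n$. By monotonicity, convergence of the series is equivalent to $\sum_j1/\ell(2^{Kj})<\infty$, for any fixed integer $K\ge1$.

Suppose that the series converges. Then the second mixture in (3.2) is well defined. Choose a dyadic $R\le n$ with $R\asymp(n/\ell_n)^{1/(2m+2)}$. Since $\ell_R\le\ell_n$, we have $P\ge wP_R$ with $w=c/\ell_n$. Then $\lambda\asymp R/n=o(n^{-1/2})$ and $v\asymp R^{-m}$. The latter decays polynomially because $\ell_n\le\sqrt n$. Lemma 4 gives the rate $R^{1/2-m}$, as required.

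Conversely, suppose that the stated rate holds for $L$ or for $\Delta$ under a fixed design. For dyadic $R$, put

$$\widetilde W(R)=W(R)+1/R,\qquad n_R=\lfloor c_1R^{2m+2}/\widetilde W(R)\rfloor.$$

By Lemma 5, $\widetilde W$ is summable over dyadic $R$, and in particular $n_R\to\infty$. Also, $n_R\le R^{2m+3}$. Condition (b) holds at the sample size $n_R$. Lemma 6 and (S.17) therefore imply that, for all large dyadic $R$,

$$R^{1/2-m}\le C\{\ell(n_R)/n_R\}^{(2m-1)/(4m+4)}.$$

Rearranging,

$$\frac1{\ell(R^{2m+3})}\le\frac1{\ell(n_R)}\le\frac{CR^{2m+2}}{n_R}\le C\widetilde W(R).$$

The right side is summable over dyadic $R$, so the series converges. ∎
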